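\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\m}{\mathcal}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dH}{\bar d_H}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}
\title{The Convergence Rate of the Expected Distortion in Joint Source-Channel Coding Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
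When a memoryless source is sent over a memoryless channel, the least expected distortion at blocklength $n$ tends to a limit given by Shannon's single-letter formula. We prove that no algorithm can determine, for every source-channel pair, how fast it does so. From any Turing machine we construct a uniform source, an integer distortion measure, and a channel with positive rational transition probabilities, used once per source letter. The alphabets are finite and depend on the machine. If the machine halts, the gap to the limit is $\m{O}(1/n)$ and vanishes for infinitely many $n$. Otherwise the gap is never zero, and is at least $\sqrt{(\log n)/n}$ for all large $n$. Thus the second-order term has no computable general formula, and it is undecidable whether a code of finite length attains Shannon's limit. We show that, for these pairs, fast convergence forces the code to nearly solve a problem about permutations, and then apply the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick. Aperiodic tilings yield pairs whose gap is never zero and yet is $\m{O}(n^{-3/4}\sqrt{\log n})$.
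\end{abstract}

\section{Introduction}

For the basic memoryless problems of information theory, the first correction to the asymptotic limit has usually turned out to be as explicit as the limit itself. Channel coding has its dispersion~\cite{ppv}, and so does joint source-channel coding (JSCC) at a fixed excess-distortion probability~\cite{wik,kv}. No such general formula has been found for JSCC under expected distortion. This paper shows that no computable one exists.

An encoder $f$ maps $m$ i.i.d.\ letters $\bS\in\m{S}^m$ to an input $\bX\in\m{X}^n$ of a memoryless channel $Q$. A decoder $g$ maps the output $\bY\in\m{Y}^n$ to a reconstruction $\hat\bS\in\hat{\m{S}}^m$. Given a distortion measure $d$ and a ratio $\rho=n/m$, put
\[
D_n^*=\min_{f,g}\frac1m\sum_{j=1}^m\EE\, d(S_j,\hat S_j),\qquad \Delta_n^*=D_n^*-D_\infty^*.
\]
Here $D_\infty^*=\lim D_n^*$ is the distortion-rate function of the source evaluated at $\rho$ times the channel capacity. The problem is to find the order of $\Delta^*_n$.

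Several behaviors are known. If the source and the channel are matched in the sense of Gastpar, Rimoldi and Vetterli~\cite{grv}, a scalar code is optimal and $\Delta_n^*=0$. Those authors also asked when a longer finite block can be optimal, and showed under invertibility assumptions that this happens only if a scalar code already is. Over a noiseless channel the gap is $\m{O}((\log n)/n)$~\cite{zyw}. Kochman, Ordentlich and Polyanskiy~\cite{kop} proved that $\Delta_n^*=\Omega(n^{-1/2})$ for fair bits sent over a binary symmetric channel under Hamming distortion, when $\rho>1$ and $D^*_\infty>0$. They noted that separation gives $\m{O}(\sqrt{(\log n)/n})$, and asked whether $n^{-1/2}$ can always be achieved.

Taking the expectation therefore cancels the channel fluctuations for some pairs and not for others. One would hope for a criterion that separates the two cases, and for a formula for the loss in the second. We rule out both. No algorithm can distinguish the pairs with $\Delta_n^*=\m{O}(1/n)$ from those with $\Delta_n^*\ge\sqrt{(\log n)/n}$ for large $n$, even for uniform sources, positive rational channels, integer distortion measures and $\rho=1$. The same construction shows that the question of~\cite{grv} is undecidable, and that $n^{-1/2}$ cannot always be achieved.

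Our starting point is the idea of~\cite{kop} that a code with a small gap must also work on a slightly worse channel, and is thus a broadcast code. The outer bounds for source broadcasting in~\cite{rfz,kc,kop} are inequalities between mutual informations. We instead determine what the code must look like. For the pairs that we construct, it must connect source letters to channel uses by permutations that obey a list of local rules almost everywhere, and we are free to choose the rules. They can express tilings of the plane~\cite{berger}. They can also express subgroup tests, whose value was shown to be inapproximable in the disproof of the Aldous--Lyons conjecture~\cite{bclv,bcv}, building on~\cite{mip}.

Uncomputability is known for channels with memory~\cite{epg,bsp}, for networks~\cite{li,gauss}, and for quantum capacity~\cite{quant}. It is also known for optimal test channels when the data are computable real numbers~\cite{hb}. Our setting has one sender, one receiver, no memory and rational data. Both $D_\infty^*$ and each $D_n^*$ are rational numbers that can be computed exactly.

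Section~\ref{sec:results} states the results and outlines the reduction. Section~\ref{sec:local} derives a local identity satisfied by good broadcast codes. Section~\ref{sec:inst} constructs our pairs and solves the identity for them. Section~\ref{sec:proof} proves the main theorem, Section~\ref{sec:aux} treats tilings, and Section~\ref{sec:disc} discusses what the results leave open. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

\section{Main Result and Main Technical Contribution}
\label{sec:results}

\begin{definition}
An \emph{instance} is a JSCC problem with finite alphabets, a uniform source, an integer-valued distortion measure, a channel whose transition probabilities are positive rationals, and $\rho=1$.
\end{definition}

Adding a constant to $d$ does not change $\Delta_n^*$, so $d$ may be taken nonnegative.

\begin{theorem}\label{thm:main}
There is an algorithm that maps each Turing machine to an instance with the following properties. Its limit $D_\infty^*$ is rational and is output as well.
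\begin{enumerate}
\item If the machine halts, then $\Delta_n^*=0$ for all multiples $n$ of some $n_0$, and $\Delta_n^*=\m{O}(1/n)$.
\item If it does not halt, then $\Delta_n^*>0$ for all $n$, and for all sufficiently large $n$,
\[
\Delta_n^*\ge\sqrt{\frac{\log n}{n}}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
No algorithm performs any of the following tasks on all instances:
\begin{enumerate}
\item deciding whether $\Delta_n^*=\Omega(n^{-1/2})$;
\item approximating $\liminf_n\Delta_n^*\sqrt{n/\log n}$ to within $1/3$;
\item deciding whether $\Delta_n^*=0$ for some $n$;
\item producing a number that bounds the least such $n$ whenever one exists.
\end{enumerate}
\end{corollary}

Indeed, each would decide the halting problem, the last one by exhaustive search over the codes up to the given length. In particular, the second-order coefficient is not given by any single-letter expression that can be evaluated to a prescribed accuracy.

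\subsection{Outline of Reduction from a Wiring Problem}

\begin{definition}
A \emph{rule set} consists of finite sets $\m{C}$ of \emph{ports} and $\Gamma$ of \emph{colors}, together with:
\begin{itemize}
\item a nonempty set $\m{P}\subseteq\Gamma^{\m{C}}$ of \emph{patterns};
\item a nonempty set $\m{R}$ of \emph{squares}, each an array $p=(p_{uv})_{u,v\in\{0,1\}}$ of ports with $p_{u0}\ne p_{u1}$ and $p_{0v}\ne p_{1v}$;
\item a set $\m{I}\subseteq\Gamma\times\m{C}\times\m{C}$ of \emph{ties}, such that some color occurs in no tie.
\end{itemize}
A \emph{wiring} of size $n$ is a coloring $\gamma:[n]\to\Gamma$ and a permutation $\pi_c$ of $[n]$ for each port $c$. Its constraints are
\begin{align}
&\big(\gamma(\pi_c^{-1}(j))\big)_{c\in\m{C}}\in\m{P} &&\text{for } j\in[n],\tag{P}\\
&\pi_{p_{10}}^{-1}\pi_{p_{00}}(i)=\pi_{p_{11}}^{-1}\pi_{p_{01}}(i) &&\text{for } i\in[n],\ p\in\m{R},\tag{S}\\
&\pi_c(i)=\pi_{c'}(i) &&\text{for } i\in[n],\ (\gamma(i),c,c')\in\m{I}.\tag{T}
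\end{align}
Let $\viol(n)$ be the least number of constraints violated by a wiring of size $n$, and let $k=|\m{C}|$.
\end{definition}

One should think of channel use $i$ as connected through its port $c$ to source letter $\pi_c(i)$. Our main technical contribution is that JSCC can enforce any rule set.

\begin{theorem}\label{thm:wiring}
From a rule set one can compute an instance, and its rational limit $D_\infty^*$, such that:
\begin{enumerate}
\item for every $n$, $\Delta_n^*=0$ if and only if $\viol(n)=0$;
\item for every rational $\epsilon>0$ one can compute a rational $a>0$ such that, for all sufficiently large $n$, $\viol(n)>\epsilon n$ implies $\Delta_n^*\ge a\sqrt{(\log n)/n}$.
\end{enumerate}
\end{theorem}

A small example explains the construction. Under an exactly optimal code, $\bS$ and $\bY$ are each i.i.d., and each has independent coordinates given the other. Consider four signs with joint law proportional to
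\[
\exp\big(t(s_0y_0+s_1y_0+s_0y_1-s_1y_1)\big),
\]
which has the sign pattern of the CHSH expression~\cite{chsh}. Both conditional laws are products. The pair $(s_0,s_1)$ is uniform because $\cosh(t(s_0+s_1))\cosh(t(s_0-s_1))$ is constant, and so is $(y_0,y_1)$. This cancellation requires the two outputs to depend on the \emph{same} two source letters, which is constraint (S). Constraints (P) and (T) will be imposed by omitting reconstruction letters and channel inputs.

\subsection{Broadcasting to Two Nearly Identical Receivers}

The difficult direction is to show that no other code does well. Let $N=|\m{Y}|$ and
\[
Q_\eta(y|x)=(1-\eta)Q(y|x)+\eta/N .
\]
Consider one encoder and two decoders, which observe the outputs of $Q$ and $Q_\eta$ and have expected distortions $D_1$ and $D_2$, respectively.

\begin{theorem}\label{thm:bc}
Fix a rule set and its instance from Theorem~\ref{thm:wiring}. For every rational $\epsilon>0$ one can compute a rational $\delta>0$ with the following property. If a broadcast code of length $n$ satisfies
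\begin{equation}\label{eq:hyp}
n\ge1/\delta,\qquad 0<\eta\le\delta,\qquad D_1\le D_\infty^*+\delta\eta,\qquad D_2\le D_\infty^*+\delta,
\end{equation}
then $\viol(n)\le\epsilon n$.
\end{theorem}

We will apply this with $\eta$ of order $\sqrt{(\log n)/n}$. The first step of its proof shows that, given the output, most channel inputs are nearly functions of boundedly many source letters. That step rests on the following theorem, with which we close the section.

\begin{lemma}[Bourgain~\cite{bourgain}, in the form of {\cite[Theorem 4.3]{kn}}]\label{lem:bourgain}
Let $\xi,\kappa\in(0,1/10)$. Suppose that a $\pm1$-valued function of independent fair bits changes with probability at most $\kappa/2$ when each bit is flipped independently with probability $\xi/2$. Then for every $\beta>0$ its mean squared distance from some real function of at most $1/(\xi\beta)$ bits is at most
\[
2^{c_0\sqrt{\log(1/\kappa)\log\log(1/\xi)}}\big(\kappa/\sqrt\xi+4^{1/\xi}\sqrt\beta\big),
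\]
where $c_0$ is a universal constant.
\end{lemma}

\section{Local Structure of Nearly Optimal Broadcast Codes}
\label{sec:local}

This section applies to any instance with $|\m{S}|=|\m{Y}|=N\ge4$ for which there are a positive rational kernel $B(s|\hat s)$ and constants $H_0$ and $0<\lambda<1$ such that
\begin{equation}\label{eq:class}
\text{every row of $Q$ and of $B$ has entropy $H_0$},\qquad -\log B(s|\hat s)=H_0+\lambda\big(d(s,\hat s)-D_\infty^*\big).
\end{equation}
Inputs with equal rows are interchangeable, as are reconstruction letters with equal rows, so we keep one of each. Let $q\le1/N$ be the least entry of $Q$ and $B$.

For a code $(f,g)$ used over $Q_\eta$, let $P$ be the joint law of $(\bS,\bY)$ and let $D$ be the expected distortion. Write $\mu_\by$ for the law of $\bS$ given $\bY=\by$, and put $\nu_\by=\prod_jB(\cdot|g_j(\by))$. The rows of $Q_\eta$ have entropy at least $H_0$, so
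\begin{equation}\label{eq:kl}
\KL(P_\bY\|\mathrm{Unif})+\EE\,\KL(\mu_\bY\|\nu_\bY)=\EE\log\frac{Q_\eta^{\otimes n}(\bY|\bX)}{\nu_\bY(\bS)}\le n\lambda(D-D_\infty^*).
\end{equation}

For the rest of the section assume~\eqref{eq:hyp}, and let $\bY$ and $g$ belong to the second receiver. The letter $C$ denotes constants computable from the instance alone. An $o(1)$ term can be made smaller than any given rational by taking $\delta$ below a computable threshold. The threshold may depend on previously fixed parameters such as $K$, but not on $n$, $\eta$ or the code.

\subsection{The Posterior and the Output Distribution}

We use a form of the well-known correlation rounding argument; see, e.g.,~\cite{montanari}.

\begin{lemma}\label{lem:chain}
Let $(Z_1,\dots,Z_n)\sim\mu$, let $\nu$ be a product law, and put $\kappa_j(A)=\EE\,\KL(P_{Z_j|Z_{A\setminus\{j\}}}\|\nu_j)$. Then $\kappa_j$ is nondecreasing in $A$. If $A$ contains each index independently with probability $t<1$, then $\sum_j\EE\kappa_j(A)\le\KL(\mu\|\nu)/(1-t)$.
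\end{lemma}

\begin{pf}
Monotonicity follows from convexity of divergence. Give the indices independent uniform times in $[0,1]$, and let $A_u$ contain those with time below $u$. The chain rule in order of time gives $\KL(\mu\|\nu)=\int_0^1\sum_j\EE\kappa_j(A_u)\,du$, and the integrand is nondecreasing.
\end{pf}

Apply the lemma to $(\mu_\by,\nu_\by)$ with $t=1/2$, and call $j$ \emph{free at $\by$} if $\EE\kappa_j(A)\le\sqrt\delta$. By~\eqref{eq:kl}, the expected fraction of positions that are not free at $\bY$ is at most $2\sqrt\delta$. If $j$ is free, then $\kappa_j(J)\le2^{|J|}\sqrt\delta$ for \emph{every} $J$, since $A\supseteq J$ with probability $2^{-|J|}$. By Pinsker's inequality, for $J\not\ni j$ of bounded size,
\begin{equation}\label{eq:free}
\big\|\mu_\by(S_j,S_J)-B(\cdot|g_j(\by))\otimes\mu_\by(S_J)\big\|_1=o(1),
\end{equation}
where $\mu_\by(S_J)$ denotes a marginal law.

The \emph{line} $\ell(\by,i)$ consists of the $N$ sequences that agree with $\by$ outside coordinate $i$, which is its \emph{direction}. We write $\by^b$ for its point with $i$th coordinate $b$. A \emph{random line} is $\ell(\bY,I)$, with $I$ uniform on $[n]$ and independent of $\bY$. Since $Q_\eta\ge q$, any two points $\by,\by'$ of a line $\ell$ satisfy
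\begin{equation}\label{eq:quasi}
P(\by)\ge q\,P(\ell),\qquad \mu_{\by'}\le q^{-2}\mu_\by .
\end{equation}

\begin{lemma}\label{lem:flat}
With probability $1-o(1)$, all points $\by,\by'$ of a random line satisfy $P(\by')/P(\by)=1+o(1)$.
\end{lemma}

\begin{pf}
Let $\bY'$ be the output of the first receiver. We may generate $\bY$ by keeping the coordinates of $\bY'$ in a random set $A$ of density $1-\eta$ and replacing the others by uniform letters. Therefore $H(Y_i|Y_{[n]\setminus\{i\}})\ge H(Y'_i|Y'_{A\setminus\{i\}},A)$. By~\eqref{eq:kl} with $\eta=0$, we have $\KL(P_{\bY'}\|\mathrm{Unif})\le\delta\eta n$. Lemma~\ref{lem:chain} with $t=1-\eta$ gives
\[
\sum_i\big(\log N-H(Y_i|Y_{[n]\setminus\{i\}})\big)\le\delta n.
\]
The claim follows from the inequalities of Markov and Pinsker.
\end{pf}

\subsection{The Encoder and the Line Identity}

Let $\dH$ be the Hamming distance divided by $n$.

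\begin{lemma}\label{lem:holder}
There are sets $T_\by\subseteq\m{S}^n$ with $\Pr(\bS\in T_\bY)=1-o(1)$ such that, for all $\bs,\bs'\in T_\by$,
\[
\dH(f(\bs),f(\bs'))\le C\,\dH(\bs,\bs')^{3/4}+o(1).
\]
\end{lemma}

\begin{pf}
Choose $\beta>0$ with $\sum_y\sqrt{Q_\eta(y|x)Q_\eta(y|x')}\le e^{-\beta}$ for all $x\ne x'$ and $\eta\le1/2$. Let $\mathrm{vol}(\bs,\bs')$ be the size of the Hamming sphere centered at $\bs$ that contains $\bs'$, and put
\[
W(\bs,\by)=\sum_{\bs'}\frac{e^{\beta n\dH(f(\bs),f(\bs'))}}{(n+1)\,\mathrm{vol}(\bs,\bs')}\sqrt{\frac{Q_\eta^{\otimes n}(\by|f(\bs'))}{Q_\eta^{\otimes n}(\by|f(\bs))}} .
\]
Then $\EE W(\bS,\bY)\le1$. With $\zeta=\delta^{1/4}$, let $T_\by$ contain those $\bs$ for which
\[
W(\bs,\by)\le e^{\zeta n},\qquad \big|\log Q_\eta^{\otimes n}(\by|f(\bs))+nH_0\big|\le\zeta n .
\]
Given $\bS$, the quantity inside the absolute value has mean of magnitude at most $C\eta n$ and variance at most $Cn$. So $\Pr(\bS\in T_\bY)=1-o(1)$ by Markov's and Chebyshev's inequalities. Let $\bs,\bs'\in T_\by$ and $t=\dH(\bs,\bs')$. Keeping only the term $\bs'$ in $W$ gives
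\[
\beta\,\dH(f(\bs),f(\bs'))\le h_b(t)+t\log N+\frac{\log(n+1)}n+2\zeta,
\]
where $h_b$ is the binary entropy function. Finally, $h_b(t)+t\log N\le Ct^{3/4}$.
\end{pf}

Lipschitz maps between product spaces tend to be close to maps whose coordinates read few variables~\cite{austin,befks}. We need a version for laws that are only near a product in divergence. It is proved in Appendix~\ref{app:junta}.

\begin{lemma}\label{lem:junta}
From $N$, $|\m{X}|$ and rationals $L\ge1$ and $\epsilon>0$, one can compute $K$ and $\theta>0$ with the following property. Let $\nu$ be a product law on $\m{S}^n$, and suppose that $\KL(\mu\|\nu)\le\theta^2n$, that $\mu(T)\ge1-\theta$, and that $H\subseteq[n]$ has at most $\theta n$ elements. Let $f:\m{S}^n\to\m{X}^n$ satisfy $\dH(f(\bs),f(\bs'))\le L\dH(\bs,\bs')^{3/4}+\theta$ on $T$. Then there are sets $J_i\subseteq[n]\setminus H$ of size at most $K$, with each $j$ in at most $K$ of them, and functions $\phi_i$ such that
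\[
\frac1n\sum_i\mu\big(f_i(\bS)\ne\phi_i(S_{J_i})\big)\le\epsilon .
\]
\end{lemma}

For a line $\ell$, let $J(\ell)$ be the set of $j$ that are free at every point of $\ell$ and for which $g_j$ is not constant on $\ell$.

\begin{definition}
A line $\ell$ with direction $i$ and $J=J(\ell)$ is \emph{regular} if there are maps $x:\m{S}^J\to\m{X}$ and $w:\m{S}^J\to(0,\infty)$ such that
\begin{align}
w(s_J)\,Q(b|x(s_J))&=\prod_{j\in J}B(s_j|g_j(\by^b)) &&\text{for all } s_J\in\m{S}^J,\ b\in\m{Y},\label{eq:line}\\
\mu_\by\big(X_i\ne x(S_J)\big)&\le q^6 &&\text{for all }\by\in\ell.\label{eq:pred}
\end{align}
\end{definition}

Note that~\eqref{eq:line} is an exact identity, although the code is only nearly optimal.

\begin{proposition}\label{prop:line}
For every rational $\epsilon>0$ one can compute $K$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, there is a family of regular lines, called \emph{light}, with two properties. A random line is light with probability at least $1-\epsilon$. For every $\by$ and $j$, at most $K$ light lines $\ell$ through $\by$ have $j\in J(\ell)$.

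In particular, a random line is regular with probability $1-o(1)$.
\end{proposition}

\begin{pf}
Fix a rational $\alpha<q\epsilon/2$, small in terms of the instance. Let $\err_\by(i,J)$ be the least probability of error, under $\mu_\by$, in guessing $X_i$ from $S_J$. By~\eqref{eq:kl}, Lemma~\ref{lem:holder} and Markov's inequality, Lemma~\ref{lem:junta} with accuracy $\alpha^2/2$ applies to $(\mu_\by,\nu_\by,T_\by)$ for all $\by$ outside a set of probability $o(1)$. Here $H$ is the set of positions not free at $\by$. We obtain $K$ and sets $J_i(\by)$, which we take to be empty for the exceptional $\by$, with $\EE\,\err_\bY(I,J_I(\bY))\le\alpha^2$.

Call a line $\ell$ with direction $i$ light if it satisfies the conclusion of Lemma~\ref{lem:flat} and $\err_\by(i,J_i(\by))\le\alpha$ for all $\by\in\ell$. By~\eqref{eq:quasi} this fails with probability at most $\alpha/q+o(1)$. Fix a light line, and put $J=J(\ell)$ and $J^0=\bigcap_{\by\in\ell}J_i(\by)$. It remains to show that $J\subseteq J^0$ and that $\ell$ is regular.

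\emph{The set $J^0$ predicts $X_i$.} If $|J'|,|J''|\le K$ and all elements of $J''$ are free at $\by$, then
\begin{equation}\label{eq:inter}
\err_\by(i,J'\cap J'')\le2\,\err_\by(i,J')+\err_\by(i,J'')+o(1).
\end{equation}
To see this, note that the two best guesses disagree with probability at most the sum of their errors. By~\eqref{eq:free}, replacing $S_{J''\setminus J'}$ by an independent copy changes that probability by $o(1)$. Fixing the best value of the copy turns the second guess into a function of $S_{J'\cap J''}$, which proves~\eqref{eq:inter}. Now visit the $N$ points of $\ell$ in turn, using~\eqref{eq:inter} at each and~\eqref{eq:quasi} to move to the next. This gives $\err_\by(i,J^0)\le C\alpha$ on $\ell$.

\emph{Two expressions for a likelihood ratio.} Fix $a\in\m{Y}$, put $\mu=\mu_{\by^a}$, and define
\[
R_b(x)=\frac{Q(b|x)}{Q(a|x)},\qquad \Pi_{b,J'}(\bs)=\prod_{j\in J'}\frac{B(s_j|g_j(\by^b))}{B(s_j|g_j(\by^a))}.
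\]
Bayes' rule and Lemma~\ref{lem:flat} give $\mu_{\by^b}(\bs)/\mu(\bs)=R_b(f_i(\bs))+o(1)$, uniformly in $\bs$. Let $J'$ consist of at most $K+1$ positions that are free throughout $\ell$. By~\eqref{eq:free}, the marginals of $\mu_{\by^b}$ and $\mu$ on $J'$ are within $o(1)$ of those of $\nu_{\by^b}$ and $\nu_{\by^a}$. Hence, uniformly,
\begin{equation}\label{eq:condexp}
\EE_\mu[R_b(X_i)\,|\,S_{J'}]=\Pi_{b,J'}(\bS)+o(1).
\end{equation}
If also $J'\supseteq J^0$, then $S_{J'}$ predicts $X_i$, and since $R_b\le1/q$,
\begin{equation}\label{eq:L1}
\EE_\mu\big|R_b(X_i)-\Pi_{b,J'}(\bS)\big|\le C\alpha .
\end{equation}
Suppose that $j\in J\setminus J^0$. Comparing~\eqref{eq:L1} for $J^0$ and $J^0\cup\{j\}$ gives $\|B(\cdot|g_j(\by^b))-B(\cdot|g_j(\by^a))\|_1\le C\alpha$ for all $b$. For small $\alpha$ this makes $g_j$ constant on $\ell$, a contradiction. Thus $J\subseteq J^0$, and $\Pi_{b,J^0}=\Pi_{b,J}$.

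\emph{Exactness.} By~\eqref{eq:condexp}, $\Pi_{b,J}\le2/q$. The maximum of $\Pi_{b,J}$ is the product of the maxima of its factors. Each of these maxima is at least $1$, and for each $j\in J$ it is at least $1+1/C$ for some $b$. Hence $|J|\le C$, a bound that does not involve $K$.

The two terms in~\eqref{eq:L1}, with $J'=J^0$, therefore take values in a finite set determined by the instance. So they are equal, for all $b$ at once, with $\mu$-probability at least $1-C\alpha$. Each value $s_J$ has $\mu$-probability at least $q^{|J|}/2$. For small $\alpha$ there is thus, for every $s_J$, an input $x(s_J)$ with $R_b(x(s_J))=\Pi_{b,J}(s_J)$ for all $b$. This is~\eqref{eq:line}. The input is unique because the rows of $Q$ are distinct, so $\mu(X_i\ne x(S_J))\le C\alpha$. With~\eqref{eq:quasi}, this gives~\eqref{eq:pred}.

The last assertion follows because the definition of regularity does not involve $\epsilon$.
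\end{pf}

\section{Outer Bound for the Instance of a Rule Set}
\label{sec:inst}

\subsection{The Instance}

Fix a rule set, and let $r=5/4$ and $\lambda=\log r$. A \emph{state} is an element of $\Sigma=\{\pm1\}^{\m{R}\times\{0,1\}}$; note that $|\Sigma|\ge4$. A \emph{port value} is an element of $\Sigma\times\ZZ_2\times\ZZ_M$, with $M$ chosen below. Its second component is its \emph{bit}. Let
\[
\m{S}=\m{Y}=\Sigma\times(\ZZ_2\times\ZZ_M)^{\m{C}}.
\]
A letter $s$ thus has a port value $s[c]$ for each $c$, and these share one state. We denote the state of a letter or port value by $\sigma(\cdot)$, and its coordinates by $\sigma_{p,v}(\cdot)$. For states $\sigma,\tau$ put
\[
m_c(\sigma,\tau)=\#\{(p,u,v):p_{uv}=c,\ \sigma_{p,v}\tau_{p,u}=(-1)^{uv}\}.
\]

Let $\omega$ be a bijection from the set of \emph{labels} $\m{C}\times\Gamma\times\Sigma\times\Sigma\times\ZZ_2$ to $\{10,10^2,\dots,10^t\}$, where $t$ is the number of labels, and let $\Omega=10^{t+1}$. For two port values define
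\[
E_{c,\gamma}\big((\sigma,a,e),(\tau,a',e')\big)=\omega(c,\gamma,\sigma,\tau,a+a')+\Omega\,h_{c,\gamma,\sigma,\tau}(e+e').
\]
The first term will make the instance rigid. The second adjusts two moments, as follows; see Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
One can compute integers $M,\bar E$ and functions $h_{c,\gamma,\sigma,\tau}:\ZZ_M\to\ZZ$ such that, for all $c,\gamma,\sigma,\tau$, with $E=E_{c,\gamma}$, $m=m_c(\sigma,\tau)$ and $(a+a',e+e')$ uniform,
\begin{equation}\label{eq:moments}
\EE\,r^E=2^m,\qquad \EE\,Er^E=2^m\big(\bar E+\tfrac53m\big).
\end{equation}
\end{lemma}

A channel input $x$ consists of a color $\gamma$ and port values $(x_c)_{c\in\m{C}}$, subject to $\sigma(x_c)=\sigma(x_{c'})$ for every tie $(\gamma,c,c')$. A reconstruction letter $\hat s$ consists of a pattern $(\gamma_c)\in\m{P}$ and arbitrary port values $(\hat s_c)$. Put $Z=(2M)^k4^{2|\m{R}|}$ and
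\begin{align*}
z(x)&=\#\{(p,u):\sigma_{p,0}(x_{p_{u0}})\,\sigma_{p,1}(x_{p_{u1}})=(-1)^u\},\\
\hat z(\hat s)&=\#\{(p,v):\sigma_{p,0}(\hat s_{p_{0v}})\,\sigma_{p,1}(\hat s_{p_{1v}})=(-1)^v\}.
\end{align*}
The instance and its kernel $B$ are
\begin{equation}\label{eq:inst}
Q(y|x)=\frac{r^{\sum_cE_{c,\gamma}(x_c,y[c])-z(x)}}Z,\qquad
d(s,\hat s)=\hat z(\hat s)-\sum_cE_{c,\gamma_c}(s[c],\hat s_c),\qquad
B(s|\hat s)=\frac{r^{-d(s,\hat s)}}Z.
\end{equation}

\begin{lemma}\label{lem:valid}
$Q$ and $B$ are stochastic kernels, $D_\infty^*=-k\bar E-\frac{10}3|\m{R}|$, and~\eqref{eq:class} holds.
\end{lemma}

\begin{pf}
Put $D^\circ=-k\bar E-\frac{10}3|\m{R}|$. Fix $x$, and sum $r^{\sum_cE_{c,\gamma}(x_c,y[c])}$ over the outputs $y$ with state $\tau$. By~\eqref{eq:moments} the result is $(2M)^k2^{\sum_cm_c(\sigma(x_c),\tau)}$. Each sign $\tau_{p,u}$ occurs in exactly two of the conditions counted by $\sum_cm_c$.
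\begin{itemize}
\item If $(p,u)$ is counted by $z(x)$, the two conditions ask for the same value. The two values of $\tau_{p,u}$ then have weights $4$ and $1$, and on average $8/5$ conditions hold.
\item Otherwise the weights are $2$ and $2$, and exactly one condition holds.
\end{itemize}
The total weight is therefore $Zr^{z(x)}$, so $Q(\cdot|x)$ is a probability law. By~\eqref{eq:moments}, the mean of the exponent of $r$ under this law is
\[
k\bar E+\tfrac53\big(2|\m{R}|+\tfrac35z(x)\big)-z(x)=-D^\circ .
\]
The same computation applies to $B$. Hence~\eqref{eq:class} holds with $D^\circ$ in place of $D_\infty^*$ and $H_0=\log Z+\lambda D^\circ$. So does~\eqref{eq:kl}, which gives $D_n^*\ge D^\circ$.

Now sum over all inputs of one color that occurs in no tie:
\[
\sum_xr^{z(x)}Q(y|x)=\frac1Z\prod_c\Big(2M\sum_{\sigma'\in\Sigma}2^{m_c(\sigma',\sigma(y))}\Big).
\]
Since $p_{0v}\ne p_{1v}$, each coordinate of $\sigma'$ occurs at most once in a given $m_c$. The right side is thus independent of $y$, so the uniform law is a mixture of rows of $Q$. In the same way, using one pattern and $p_{u0}\ne p_{u1}$, it is a mixture of rows of $B$. Hence the capacity is $\log N-H_0$, and the rate-distortion function at $D^\circ$ is at most $\log N-H_0$. This gives $D_\infty^*\le D^\circ$.
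\end{pf}

The \emph{code of a wiring} is defined as follows. Input $i$ has color $\gamma(i)$ and value $s_{\pi_c(i)}[c]$ at port $c$. Reconstruction $j$ has color $\gamma(i)$ and value $y_i[c]$ at port $c$, where $i=\pi_c^{-1}(j)$. For later use, extend $d$ and $B$ by~\eqref{eq:inst} to color tuples outside $\m{P}$. The new rows of $B$ are again probability laws of entropy $H_0$.

\begin{lemma}\label{lem:code}
If a wiring satisfies all constraints (S) and (T), then its code has uniform output and $\mu_\by=\nu_\by$ for all $\by$. If it also satisfies (P), the code is admissible and has distortion $D_\infty^*$.
\end{lemma}

\begin{pf}
The inputs are admissible by (T). It suffices to prove that $Q^{\otimes n}(\by|f(\bs))=\nu_\by(\bs)$. The same terms $E_{c,\gamma}$ appear on both sides, so we need $\sum_iz(f_i(\bs))=\sum_j\hat z(g_j(\by))$.

Fix $p$ and $i$. By (S) there are $i',j_0,j_1$ with $j_v=\pi_{p_{0v}}(i)=\pi_{p_{1v}}(i')$, each a bijective function of $i$. Term $(p,0)$ of $z(f_i(\bs))$ and term $(p,1)$ of $z(f_{i'}(\bs))$ ask for opposite values of $\sigma_{p,0}(s_{j_0})\sigma_{p,1}(s_{j_1})$, so exactly one is counted. Likewise, term $(p,0)$ of $\hat z(g_{j_0}(\by))$ and term $(p,1)$ of $\hat z(g_{j_1}(\by))$ ask for opposite values of $\sigma_{p,0}(y_i)\sigma_{p,1}(y_{i'})$. Both sums therefore equal $n|\m{R}|$.
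\end{pf}

\subsection{Solving the Line Identity}

The \emph{header} of a port, in an input or in a reconstruction letter, is the triple of its color, state and bit.

\begin{lemma}\label{lem:ports}
Every regular line $\ell$ has a color $\gamma$ and \emph{neighbors} $\pi_c\in J=J(\ell)$, $c\in\m{C}$, such that:
\begin{itemize}
\item[(a)] For all $s_J$, the input $x(s_J)$ has color $\gamma$ and has state $\sigma(s_{\pi_c})$ at port $c$. In particular, $\pi_c=\pi_{c'}$ for every tie $(\gamma,c,c')$.
\item[(b)] Port $c$ of $g_{\pi_c}(\by^b)$ has color $\gamma$ and state $\sigma(b)$. For $j\in J\setminus\{\pi_c\}$, the header of port $c$ of $g_j$ is constant on $\ell$.
\item[(c)] For a square $p$ and $\by\in\ell$, let $t_v(\by)$ be coordinate $(p,1)$ of the state at port $p_{1v}$ of $g_{\pi_{p_{0v}}}(\by)$. Then $t_0(\by)=t_1(\by)$.
\end{itemize}
\end{lemma}

\begin{pf}
Taking logarithms in~\eqref{eq:line}, we find that for each $s_J$ the integer
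\begin{equation}\label{eq:integer}
\sum_cE_{c,\gamma(s_J)}\big(x(s_J)_c,b[c]\big)+\sum_{j\in J}d\big(s_j,g_j(\by^b)\big)
\end{equation}
does not depend on $b$. Here $\gamma(s_J)$ is the color of $x(s_J)$.

Fix $c$, $j\in J$, and all letters of $s_J$ other than $s_j=s$. Let $F(s,b)$ be the label in term $c$ of the first sum, and let $G(s,b)$ be the label in term $c$ of $d(s,g_j(\by^b))$. Take the mixed difference of~\eqref{eq:integer} over two values $s,s'$ and two values $b,b'$, and reduce it modulo $\Omega$. The terms $h$ and $\hat z$ vanish, as do all terms with $j'\ne j$. What remains is a combination of distinct powers of ten below $\Omega$, with coefficients in $[-4,4]$. All these coefficients must be zero. So, as formal sums of labels,
\[
F(s,b)+F(s',b')-F(s,b')-F(s',b)=G(s,b)+G(s',b')-G(s,b')-G(s',b).
\]

Suppose that the header of port $c$ of the input is not constant in $s$. Given $(s,b)$, choose $s'$ that gives a different header, and $b'$ with $\sigma(b')\ne\sigma(b)$. The four labels on the left are distinct, so $G(s,b)\in\{F(s,b),F(s',b')\}$. There are at least two choices of $\sigma(b')$, and they give different labels $F(s',b')$. Hence $F=G$ everywhere. By symmetry, $F=G$ also follows if the header of port $c$ of $g_j(\by^b)$ is not constant in $b$.

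The equality $F=G$ says that the input port has state $\sigma(s_j)$, that the reconstruction port has state $\sigma(b)$, and that their colors agree. If it holds for one choice of the other source letters, the reconstruction header is not constant, and so it holds for every choice. The common color then depends only on $s_J$ and also only on $b$, so it is constant. For a given $c$ this can happen for at most one $j$, since $\sigma(s_j)=\sigma(s_{j'})$ is not an identity.

It happens for at least one $j$. Otherwise the header of port $c$ of $x(s_J)$ is constant. Flipping the bit of $b[c]$ then multiplies every $Q(b|x(s_J))$ by the same factor, which is not $1$. This is impossible, because summing~\eqref{eq:line} gives $\sum_{s_J}w(s_J)Q(b|x(s_J))=1$ for all $b$. Calling the unique position $\pi_c$, we obtain (a) and (b).

All values of $E_{c,\gamma}$ are multiples of ten. By~\eqref{eq:integer}, $\sum_{j\in J}\hat z(g_j(\by^b))$ is constant modulo ten. Flip the sign $\sigma_{p,0}(b)$. By (b), exactly two of the conditions counted in this sum change, namely $\sigma_{p,0}(b)t_0=1$ and $\sigma_{p,0}(b)t_1=-1$. The changes must cancel, so exactly one of the two holds. Thus $t_0=t_1$.
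\end{pf}

\begin{lemma}\label{lem:same}
Suppose that $\by$ and $\by'$ differ in at most two coordinates, and that $\ell(\by,i)$ and $\ell(\by',i)$ are regular. For small $\delta$, they have the same neighbor at every port.
\end{lemma}

\begin{pf}
Let $j$ and $j'$ be their neighbors at port $c$. By~\eqref{eq:pred}, \eqref{eq:quasi} and Lemma~\ref{lem:ports}(a), both $\sigma(S_j)$ and $\sigma(S_{j'})$ equal the state at port $c$ of $X_i$, except with $\mu_\by$-probability at most $q^6+q^2\le q/2$. If $j\ne j'$, then by~\eqref{eq:free} these two states differ with probability at least $q-o(1)$.
\end{pf}

\subsection{From Lines to a Wiring: Proof of Theorem~\ref{thm:bc}}

Call $V\subseteq[n]$ \emph{stable at $\by$} if two conditions hold. First, $\ell(\by,i)$ is regular for all $i\in V$. Second, whenever $i,i'\in V$ and their lines through $\by$ have a common neighbor, $\ell(\by',i)$ is regular for every $\by'\in\ell(\by,i')$.

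\begin{lemma}\label{lem:stable}
For small $\delta$, if $V$ is stable at some $\by$, then $\viol(n)\le C(n-|V|)$.
\end{lemma}

\begin{pf}
For $i\in V$, let $\gamma(i)$ and $\pi_c(i)$ be the color and neighbors of $\ell(\by,i)$. Constraint (T) holds on $V$ by Lemma~\ref{lem:ports}(a).

Each $\pi_c$ is injective on $V$. Suppose that $\pi_c(i)=\pi_c(i')=j$ with $i\ne i'$, and choose $\by'\in\ell(\by,i')$ with $\sigma(y'_{i'})\ne\sigma(y_i)$. The line $\ell(\by',i)$ is regular, and by Lemma~\ref{lem:same} its neighbor at port $c$ is $j$. By Lemma~\ref{lem:ports}(b), the state at port $c$ of $g_j(\by')$ equals both $\sigma(y_i)$ and $\sigma(y'_{i'})$, a contradiction.

Next let $i,i'\in V$ satisfy $\pi_{p_{00}}(i)=\pi_{p_{10}}(i')$, and put $j=\pi_{p_{01}}(i)$. For each $\by'\in\ell(\by,i')$, the line $\ell(\by',i)$ is regular and has the same neighbors as $\ell(\by,i)$. In particular, $j$ is free at $\by'$. Lemma~\ref{lem:ports}(c) for this line and Lemma~\ref{lem:ports}(b) for $\ell(\by,i')$ give
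\[
t_1(\by')=t_0(\by')=\sigma_{p,1}(y'_{i'}).
\]
So the header of port $p_{11}$ of $g_j$ is not constant on $\ell(\by,i')$. Hence $j\in J(\ell(\by,i'))$, and part (b) forces $j=\pi_{p_{11}}(i')$. This is (S) at $(i,p)$.

If $j\in\pi_c(V)$ for all $c$, then by part (b) the colors $\gamma(\pi_c^{-1}(j))$ are those of $g_j(\by)$. So (P) holds at $j$.

Extend each $\pi_c$ to a permutation of $[n]$, and extend $\gamma$ arbitrarily. Every violated constraint involves an index outside $V$, in the role of $i$, $i'$ or $\pi_c^{-1}(j)$ above. Each index has such a role in at most $C$ constraints.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:bc}]
Apply Proposition~\ref{prop:line} with a parameter $\epsilon'$, obtaining $K$ and the light lines. Call $i$ \emph{spoiled at $\by$} if there are $i'\ne i$ and $\by'\in\ell(\by,i')$ such that $\ell(\by,i)$ and $\ell(\by,i')$ are light and have a common neighbor, while $\ell(\by',i)$ is not regular. Let $V(\by)$ consist of those $i$ for which $\ell(\by,i)$ is light and $i$ is not spoiled. This set is stable at $\by$.

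Charge each spoiled pair $(\by,i)$ to a pair $(\by',i)$ as above. Fix $(\by',i)$. The points $\by$ charged to it are within distance two of each other, so by Lemma~\ref{lem:same} their lines $\ell(\by,i)$ all have the same set of at most $k$ neighbors. Each such $\by$ lies on a light line through $\by'$ that has one of these neighbors. There are at most $kK$ such lines, and by~\eqref{eq:quasi} each has probability at most $P(\by')/q$. Therefore
\[
\Pr(I\text{ is spoiled at }\bY)\le\frac{kK}q\Pr\big(\ell(\bY,I)\text{ is not regular}\big)=o(1),
\]
since $K$ was fixed before $\delta$. For small $\delta$, some $\by$ thus has $|V(\by)|\ge(1-2\epsilon')n$. Lemma~\ref{lem:stable} gives $\viol(n)\le2C\epsilon'n$, and we take $\epsilon'=\epsilon/(2C)$.
\end{pf}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:wiring}}
\label{sec:proof}

\begin{pf}[Proof of Theorem~\ref{thm:wiring}]
We use the instance~\eqref{eq:inst}. If $\viol(n)=0$, then $\Delta_n^*=0$ by Lemma~\ref{lem:code}. Conversely, suppose that $\Delta_n^*=0$, and use an optimal code with $\eta=0$. By~\eqref{eq:kl}, $\bY$ is uniform and $\mu_\by=\nu_\by$ for all $\by$. Every position is then free, with no error in~\eqref{eq:free}. On every line, Bayes' rule gives $R_b(f_i(\bs))=\Pi_{b,J(\ell)}(\bs)$ exactly, so every line is regular. The proofs of Lemmas~\ref{lem:ports}--\ref{lem:stable} apply with $V=[n]$ and give $\viol(n)=0$.

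For the second part, take $\delta$ from Theorem~\ref{thm:bc}, and put
\[
\eta=\frac q2\sqrt{\frac{\log n}n},\qquad a=\frac{q\delta}2 .
\]
Suppose that $\Delta_n^*<a\sqrt{(\log n)/n}=\delta\eta$. Use an optimal code over $Q$, and let $\Lambda=\log(Q^{\otimes n}(\bY|\bX)/\nu_\bY(\bS))$. Then $\EE\Lambda\le n\Delta_n^*$ and $\EE e^{-\Lambda}=1$, so $\EE\max(\Lambda,0)\le n\Delta_n^*+1$. By~\eqref{eq:class},
\[
\lambda\sum_j\big(d(S_j,\hat S_j)-D_\infty^*\big)=\Lambda-\big(\log Q^{\otimes n}(\bY|\bX)+nH_0\big).
\]
The last bracket has mean zero and variance $\m{O}(n)$. Let $\m{A}$ be the event that the per-letter distortion exceeds $D_\infty^*+\delta/2$. Markov's and Chebyshev's inequalities give $\Pr_Q(\m{A})=\m{O}(\sqrt{(\log n)/n})$.

Now run the same encoder and decoder over $Q_\eta$. For every input, $\chi^2(Q_\eta(\cdot|x)\|Q(\cdot|x))\le\eta^2/q$. By the Cauchy--Schwarz inequality,
\[
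\Pr\nolimits_{Q_\eta}(\m{A})^2\le(1+\eta^2/q)^n\Pr\nolimits_Q(\m{A})\le n^{1/4}\Pr\nolimits_Q(\m{A})\to0 .
\]
Since $d$ is bounded, $D_2\le D_\infty^*+\delta$ for all large $n$. So~\eqref{eq:hyp} holds, and Theorem~\ref{thm:bc} gives $\viol(n)\le\epsilon n$.
\end{pf}

The last ingredient restates the theorem of~\cite{bclv,bcv} in terms of rule sets. Appendix~\ref{app:tests} gives the original statement and the translation.

\begin{proposition}\label{prop:tests}
From a Turing machine one can compute a rule set and a rational $\epsilon>0$ such that $\viol(n_0)=0$ for some $n_0$ if the machine halts, and $\viol(n)>\epsilon n$ for all $n$ otherwise.
\end{proposition}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:wiring} to this rule set and this $\epsilon$. Multiply $d$ by an integer larger than $1/a$, which multiplies $D_\infty^*$ and $\Delta_n^*$ by the same integer. If the machine does not halt, the two parts of Theorem~\ref{thm:wiring} give the two claims. If it halts, then $\Delta^*_{n_0}=0$. Repeat the optimal code $\lfloor n/n_0\rfloor$ times and reconstruct the remaining letters arbitrarily. The resulting gap is $\m{O}(1/n)$, and it is zero when $n_0$ divides $n$.
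\end{pf}

\section{Auxiliary Results: Tilings of the Plane}
\label{sec:aux}

The results of this section do not use~\cite{bclv,bcv}. They give a second proof of undecidability, and they show that the channel fluctuations can cancel although no finite block is matched. We first show that violations of (P) can be repaired digitally.

\begin{proposition}\label{prop:hybrid}
If a wiring of size $n$ satisfies all constraints (S) and (T), and violates at most $w$ constraints (P), where $2\le w\le n$, then $n\Delta_n^*=\m{O}(\sqrt{w\log w})$.
\end{proposition}

\begin{pf}
Let $F$ be a set of $w$ source positions containing the violations, and put $C_0=\log N-H_0>0$. Use the code of the wiring, but replace the letters $S_F$ at the encoder by a word $W\in\m{S}^F$ from a uniformly random codebook, indexed by a description of $S_F$. Averaged over the codebook, $W$ is uniform and independent of the other source letters. By Lemma~\ref{lem:code}, each letter outside $F$ has an admissible reconstruction with expected distortion $D_\infty^*$.

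The same lemma shows that the channel from $W$ to $\bY$ has information density $\sum_{j\in F}\log(NB(W_j|g_j(\bY)))$. Given $\bY$, these terms are independent and bounded, with mean $C_0$. By Shannon's random coding bound and Hoeffding's inequality, the codebook can carry $wC_0-\m{O}(\sqrt{w\log w})$ nats with error probability at most $1/w$.

The uniform law is a mixture of rows of $B$, so $B$ is a backward test channel with rate $C_0$ and distortion $D_\infty^*$. Random source coding~\cite[Section 9.3]{gallager} and Hoeffding's inequality describe $w'\le w$ letters by $w'C_0+\m{O}(\sqrt{w\log w})$ nats, with total expected distortion at most $w'D_\infty^*+\m{O}(\sqrt{w\log w})$. This description fits in the codebook for a suitable $w'=w-\m{O}(\sqrt{w\log w})$. The omitted letters cost $\m{O}(\sqrt{w\log w})$, and decoding errors cost $\m{O}(1)$.
\end{pf}

A Wang tile is a unit square with labeled sides. In a valid tiling, adjacent tiles have equal labels on their common side.

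\begin{theorem}\label{thm:tiles}
From a finite set of Wang tiles that admits a valid $2\times2$ block, one can compute an instance such that:
\begin{enumerate}
\item if the tiles admit a doubly periodic tiling of the plane, then $\Delta_n^*=\m{O}(1/n)$ and $\Delta_n^*=0$ for infinitely many $n$;
\item if they admit a tiling, but no doubly periodic one, then $\Delta_n^*>0$ for all $n$ and $\Delta_n^*=\m{O}(n^{-3/4}\sqrt{\log n})$;
\item if they admit no tiling, then $\Delta_n^*=\Theta(\sqrt{(\log n)/n})$.
\end{enumerate}
\end{theorem}

\begin{pf}
Let the colors be the tiles, the ports be $\{0,1\}^2$, and the patterns be the valid $2\times2$ blocks. Use no ties, and two squares, $p_{uv}=(u,v)$ and $p'_{uv}=(v,u)$.

A doubly periodic tiling descends to a torus $\ZZ_L^2$. There, $\pi_{uv}(i)=i-(u,v)$ is a wiring without violations. This proves the first claim, as in Theorem~\ref{thm:main}.

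Given any wiring, put $\mathsf e=\pi_{10}^{-1}\pi_{00}$ and $\mathsf n=\pi_{01}^{-1}\pi_{00}$. Call $i$ good if (S) holds at $(\mathsf ni,p)$ and $(\mathsf ei,p')$, and (P) holds at $\pi_{00}(i)$. For a good $i$, we have $\mathsf{en}i=\mathsf{ne}i=\pi_{11}^{-1}\pi_{00}(i)$, and the colors of $i,\mathsf ei,\mathsf ni,\mathsf{en}i$ form a valid block. Each violation makes only one point bad. Without violations, $(a,b)\mapsto\gamma(\mathsf e^a\mathsf n^bi)$ is a doubly periodic tiling. So in the second case $\Delta_n^*>0$ for all $n$, by Theorem~\ref{thm:wiring}.

With fewer than $n/L^2$ violations, there is an $i$ for which all points $\mathsf e^a\mathsf n^bi$, $0\le a,b<L$, are good. Their colors tile an $L\times L$ square. In the third case, compactness makes this impossible for some $L$. Then $\viol(n)\ge n/L^2$, and Theorem~\ref{thm:wiring} gives the lower bound.

For the upper bounds, identify $[n]$ with $\ZZ_n$, put $L=\lceil\sqrt n\rceil$, and let $\pi_{uv}(i)=i-u-vL$. All constraints (S) hold, so Proposition~\ref{prop:hybrid} with $w=n$ completes the third case. If a tiling exists, color $i=a+bL$, $0\le a<L$, by its tile at $(a,b)$. Then (P) can fail only in the last column and the last two rows, so we may take $w=\m{O}(\sqrt n)$.
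\end{pf}

Berger~\cite{berger} proved that the second case occurs, and that the existence of a tiling is undecidable. The existence of a periodic tiling is undecidable too~\cite{gk}. So items 1, 3 and 4 of Corollary~\ref{cor:main} also follow from these classical theorems. The two reductions together give more.

\begin{corollary}
Neither the set of instances with $\Delta_n^*=\Omega(n^{-1/2})$ nor its complement is recursively enumerable.
\end{corollary}

\begin{pf}
By Theorem~\ref{thm:main}, an enumeration of the set would enumerate the machines that do not halt. By Theorem~\ref{thm:tiles}, an enumeration of the complement would enumerate the tile sets that tile the plane. Those that do not are enumerable by compactness, so this would contradict Berger's theorem.
\end{pf}

\section{Discussion: What Remains of the Convergence Rate Problem}
\label{sec:disc}

Theorem~\ref{thm:main} limits converse techniques as well as formulas. Apply it to a machine that searches for a contradiction in ZFC set theory. If ZFC is consistent, the resulting pair has a gap of at least $\sqrt{(\log n)/n}$ for large $n$. By G\"odel's second incompleteness theorem, ZFC then cannot even prove that every code of finite length misses Shannon's limit for this pair.

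Our alphabets are very large and grow with the machine. The theorems say nothing about a fixed small example, such as the binary one of~\cite{kop}. The construction also relies on exact multiplicative relations between $Q$ and $B$, so a formula may well exist for pairs without such relations. We do not know whether undecidability persists for alphabets of bounded size.

We have also not determined which orders of $\Delta_n^*$ can occur. Proposition~\ref{prop:hybrid} suggests that, for our instances, $n\Delta_n^*$ may behave like $\sqrt{\viol(n)}$ up to logarithmic factors. Our quantitative converse covers only the case where $\viol(n)$ is linear in $n$. In particular, the exact order in the aperiodic case remains open.

\appendices

\section{Proof of Lemma~\ref{lem:junta}}
\label{app:junta}

Let $\bS\sim\mu$. Generate independent letters $\tilde S_j$, each by reading finitely many fair bits as a binary fraction and comparing it with the cumulative probabilities of $\nu_j$. Use enough bits that the law of $\tilde S_j$ is within $\theta$ of $\nu_j$ in total variation. Marton's inequality~\cite{marton} couples $\mu$ to the product law $\nu$ at expected normalized Hamming distance at most $\sqrt{\KL(\mu\|\nu)/(2n)}$. We may therefore arrange that $\EE\dH(\bS,\tilde\bS)\le2\theta$, and then $\EE\dH(\tilde\bS,T)\le3\theta$.

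Let $F(\bs)$ be the value of $f$ at a fixed nearest point of $T$ to $\bs$. Suppose that $\bU$ and $\bU'$ each have expected distance at most $t$ from $\tilde\bS$, where $2\theta\le t\le1$. Their nearest points in $T$ are at expected distance at most $2t+2(t+3\theta)\le7t$. Jensen's inequality gives
\begin{equation}\label{eq:cont}
\EE\dH(F(\bU),F(\bU'))\le L(7t)^{3/4}+\theta\le6Lt^{3/4}.
\end{equation}

Flipping the $l$th bit of a letter changes the letter with probability at most $N2^{1-l}$, because the dyadic interval given by the earlier bits must contain a threshold. Flipping every bit with probability $\xi/2$ thus changes each letter with probability at most $N\xi$. Provided that $2\theta\le N\xi\le1$, inequality~\eqref{eq:cont} shows that this noise changes $F_i(\tilde\bS)$ with probability at most $6L(N\xi)^{3/4}$, on average over $i$. For small $\xi$, the probability is then at most $\xi^{2/3}$ for all but $\epsilon n/4$ indices.

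For these indices, apply Lemma~\ref{lem:bourgain} with $\kappa=2\xi^{2/3}$ to each event $\{F_i=x\}$. Since $\kappa/\sqrt\xi=2\xi^{1/6}$, the error in that lemma is as small as we wish if first $\xi$ and then $\beta$ are small. Rounding the approximations, we obtain a computable $K_1$ such that $F_i(\tilde\bS)$ can be guessed from $K_1$ bits with error probability at most $\epsilon/4$. Given the letters that these bits belong to, the bits are independent of $\tilde\bS$. So those letters allow an equally good guess. We now have a map $\phi=(\phi_i)$, each coordinate of which reads at most $K_1$ letters, with $\EE\dH(F(\tilde\bS),\phi(\tilde\bS))\le\epsilon/2$.

For $K>K_1$, let $H'$ consist of $H$ and the positions read by more than $K$ of the $\phi_i$. Then $|H'|\le(\theta+K_1/K)n$. Draw an independent copy of $\tilde S_{H'}$. Substitute it into $\tilde\bS$ and $\bS$ to obtain $\tilde\bU$ and $\bU$, respectively, and note that $\tilde\bU$ has the law of $\tilde\bS$. Passing through $F(\bS)$, $F(\tilde\bU)$ and $\phi(\tilde\bU)$, and using~\eqref{eq:cont}, we get
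\[
\EE\dH(f(\bS),\phi(\bU))\le\theta+6L(2\theta+K_1/K)^{3/4}+\epsilon/2+2K\theta .
\]
Choose $K$ and then $\theta$ so that the right side is at most $\epsilon$. Fixing the best value of the independent copy makes each $\phi_i(\bU)$ a function of at most $K_1$ letters of $\bS$ outside $H'$, as required.

\section{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}

Fix $(c,\gamma,\sigma,\tau)$. The two summands of $E$ are independent. Under tilting by $r^E$, their normalizing constants multiply and their means add. So~\eqref{eq:moments} asks for a random variable $G$ with values in $\Omega\ZZ$ such that
\[
\EE r^G=A,\qquad \EE Gr^G=A(\bar E+A'),
\]
where $A>0$ and $A'$ are rationals that do not depend on $\bar E$.

Choose $G_0,G_1\in\Omega\ZZ$ with $r^{G_0}<A<r^{G_1}$. One law on these two points has $\EE r^G=A$, and its weights are rational. As $G_1\to\infty$ with $G_0$ fixed, its value of $\EE Gr^G$ tends to infinity. Hence, for every large integer $\bar E$, a rational mixture of two such laws meets both requirements. Take one $\bar E$ that works for all $(c,\gamma,\sigma,\tau)$, and let $M$ be a common denominator of all the weights. Each $G/\Omega$ is then realized as a function $h$ of a uniform element of $\ZZ_M$. Since a solution exists and~\eqref{eq:moments} can be checked exactly, it can be found by search.

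\section{Proof of Proposition~\ref{prop:tests}}
\label{app:tests}

Let $\mathbb{F}$ be the free group on a finite nonempty set $\m{G}$. A \emph{challenge} is a finite set $W\subset\mathbb{F}$ with a list of accepted subsets of $W$. A subset $\Theta$ of $\mathbb{F}$ passes it if $\Theta\cap W$ is accepted. A \emph{subgroup test} is a finite collection of challenges with positive rational probabilities. The \emph{value} of an action of $\mathbb{F}$ on a finite set is the probability that the stabilizer of a uniform point passes a random challenge.

We use the following result, which combines Theorems 7.3 and 7.4 of~\cite{bclv}; the latter is proved in~\cite{bcv}. \emph{From a Turing machine one can compute a subgroup test and a rational $\theta>0$ such that some finite action has value $1$ if the machine halts, and every finite action has value at most $1-\theta$ otherwise.}

Let the port set $\m{C}$ be a ball of radius $L\ge2$ about the identity $1$ of $\mathbb{F}$ that contains every $W$. Define the rest of the rule set as follows.
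\begin{itemize}
\item For $a\in\m{G}\cup\m{G}^{-1}$ and $w\in\m{C}\setminus\{1\}$ with $aw\in\m{C}$, include the square $(p_{00},p_{01},p_{10},p_{11})=(aw,w,a,1)$.
\item The ordinary colors are the pairs $(\Theta,\chi)$, where $\chi\in[k]$, $1\in\Theta\subseteq\m{C}$, and $\Theta$ passes all challenges. Such a color ties port $w$ to port $1$ for every $w\in\Theta$.
\item A tuple $((\Theta_w,\chi_w))_{w\in\m{C}}$ is a pattern if $\chi_w\ne\chi_1$ for all $w\notin\Theta_1$.
\item To meet the requirements in the definition of a rule set, add two dummy colors $\star,\diamond$ without ties. Add one pattern, with $\star$ at port $1$ and $\diamond$ elsewhere.
\end{itemize}

Suppose that an action $\alpha$ on $[n_0]$ has value $1$. Put $\pi_w=\alpha(w)$. The graph joining $i$ to every $\alpha(w)i\ne i$, $w\in\m{C}$, has degrees below $k$, so it has a proper coloring $\chi$ with $k$ colors. Give $i$ the color $(\mathrm{Stab}(i)\cap\m{C},\chi(i))$. This wiring has no violations.

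Conversely, consider a wiring of size $n$ with $v$ violations. Replacing each $\pi_w$ by $\pi_1^{-1}\pi_w$, we may assume that $\pi_1$ is the identity. Let $\alpha$ be the action with $\alpha(a)=\pi_a$ for $a\in\m{G}$. Each square says that $\pi_{aw}=\pi_a\pi_w$ outside at most $v$ points. This includes the case $w=a^{-1}$. By induction on word length, each $\pi_w$ agrees with $\alpha(w)$ outside at most $2Lv$ points.

A point $i$ colored $\diamond$ violates (P) at $\pi_1(i)$. A point colored $\star$ violates it at $\pi_a(i)$, for a fixed $a\in\m{G}$. So at most $2v$ points have dummy colors. Hence all but $(2Lk+3)v$ points $i$ have an ordinary color $(\Theta,\chi)$, satisfy (T), satisfy (P) at $j=i$, and have $\pi_w(i)=\alpha(w)i$ for all $w\in\m{C}$.

For such a point, $w\in\Theta$ implies $\pi_w(i)=i$ by (T), and $w\in\m{C}\setminus\Theta$ implies $\pi_w^{-1}(i)\ne i$ by (P). Thus $\mathrm{Stab}(i)\cap\m{C}=\Theta$, and the stabilizer passes all challenges. The value of $\alpha$ is therefore at least $1-(2Lk+3)v/n$. If the machine does not halt, this gives $v\ge\theta n/(2Lk+3)$, and we take $\epsilon=\theta/(2Lk+4)$.

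\end{document}
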